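# Lexicographic and backward stable minimum cost network flows in $\tilde O(\sqrt B)$ parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized parallel algorithm for the minimum cost network flow problem with integral supplies and finite integral capacities whose sum is $B$. Given $0<\varepsilon\le 1$, it finds a feasible integral flow that is exactly optimal after each arc cost is changed by at most $\varepsilon$ times its own absolute value. It runs in $\tilde O(\sqrt{B\log(2/\varepsilon)})$ time on a number of processors polynomial in $B$ and the input length. The sizes of the costs affect only the polylogarithmic factor. For a lexicographic objective the flow is exactly optimal. In particular, the lexicographically first perfect matching of a bipartite graph with $m$ edges is found in $\tilde O(\sqrt m)$ time, where the bounds known to us were linear in the number of nodes. We do not obtain exact optimality for all cost vectors.

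*Keywords:* Parallel algorithm; Arc excess; Lexicographic optimization; Minimum cost network flow problem

## 1. Introduction

This paper shows that a minimum cost flow can be computed, up to a small relative change in each cost, in parallel time close to the square root of the total capacity. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. Arc $a$ has a cost $c(a)$ and a finite positive integral capacity $u(a)$, and node $v$ has an integral supply $b(v)$. Put $B=\sum_{a\in E}u(a)$. The problem is

$$\text{Minimize}\quad \sum_{a\in E}c(a)x(a)$$

$$\text{subject to}\quad \sum_{a\text{ leaves }v}x(a)-\sum_{a\text{ enters }v}x(a)=b(v),\quad \forall v\in V,$$

$$0\le x(a)\le u(a),\quad \forall a\in E.$$

Following Orlin, Schulz and Sengupta [18], we call a feasible flow *$\varepsilon$-optimal* if it is optimal for some costs $c'$ with $|c'(a)-c(a)|\le\varepsilon|c(a)|$ for every arc $a$. This is a componentwise backward error, not the additive notion used in cost scaling. A small cost cannot be neglected, however large the others are. Throughout, $\tilde O$ hides factors polylogarithmic in $B$ and the input length.

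The scaling algorithms of Edmonds and Karp [4], Orlin [17], and Goldfarb and Jin [11] accept arbitrary costs. Each performs a chain of shortest path computations, and a single phase may contain linearly many of them. Every such computation takes $\tilde O(1)$ parallel time, so the length of the chain determines the parallel running time (see also [14]). For the assignment problem, successive shortest paths take $\tilde O(n)$ time.

A second family of algorithms depends on the largest cost $C$. The matching algorithms of [15,16], combined with cost scaling, solve the assignment problem in $\tilde O(\log C)$ time [19]. The sublinear deterministic algorithms of [8,9] and the almost-linear sequential algorithm of [2] also carry a factor $\log C$. A lexicographic objective has $\log C=\Theta(m)$, so neither family gives a sublinear parallel bound for it.

The closest result that we know is due to Feder, Megiddo and Plotkin [5], who solve stable matching and evaluate comparator circuits of size $m$ in $\tilde O(\sqrt m)$ time. This covers the lexicographically first *maximal* matching, in which an edge is rejected only because of an adjacent edge. In a *perfect* matching or a flow, a rejection can be caused by a cut anywhere in the network.

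Our algorithm finds an $\varepsilon$-optimal flow in $\tilde O(\sqrt{B\log(2/\varepsilon)})$ time. For the assignment problem with polynomially small $\varepsilon$ this is $\tilde O(\sqrt m)$, which is sublinear in $n$ whenever $m\le n^{2-\Omega(1)}$. The flow is exactly optimal for lexicographic objectives. It is also exactly optimal with high probability when the costs carry independent relative noise. A polylogarithmic bound would put comparator circuit evaluation in NC, since the lexicographically first maximal bipartite matching is a special case and is complete for that problem [3].

The main device is the *arc excess* of Goldfarb and Jin [10,11], which lets excess wait on an arc instead of at a node. We move all node excess onto arcs in one step that uses only the order of certain numbers. Each waiting unit then has a natural cost scale, that of its arc, and distant scales can be treated simultaneously. Prices only rise, as in deferred acceptance [6]. As in [9,13], we stop when few units remain and finish with single augmentations.

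## 2. Preliminaries

We work under the following assumption.

**Assumption 1.** The problem is feasible, $G$ has no loops, the costs are integers of arbitrary length, and $\lambda=\log_2(2/\varepsilon)\le B$.

Real costs can be rounded with relative error $\varepsilon/3$ and scaled to integers, after which the algorithm is run with $\varepsilon/3$. The input length then refers to the rounded instance. If $\lambda>B$, then at most $B$ shortest path augmentations solve the problem exactly within the claimed time.

We use two known results, both with polynomially many processors.

* Shortest path distances for integral lengths without negative cycles can be computed in $\tilde O(1)$ time, by repeated squaring.
* If the total capacity is polynomially bounded and the costs are $k$-bit integers, then an integral minimum cost flow can be computed in $\tilde O(k)$ time with high probability [15,16,19].

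The second result is our only use of randomness. It also provides an initial feasible flow.

Replace each arc $a=(v,w)$ by $u(a)$ unit *edges*. An edge $e$ is *held* by $w$ at cost $c_e(w)=c(a)$ if it carries flow, and by $v$ at cost $c_e(v)=0$ otherwise. Write $|c_e|=|c(a)|$. A choice of holders is an *orientation*, and the *load* of a node is the number of edges it holds. Flow conservation says that each node $v$ has a prescribed load $d(v)$.

A *move* passes an edge from its holder $v$ to its other end $w$, at cost $c_e(w)-c_e(v)$. The moves are the arcs of the residual graph. An orientation is *$\varepsilon$-optimal* if

$$c(C)\ge-\varepsilon\sum_{e\in C}|c_e|\quad\text{for every simple cycle $C$ of moves.}\tag{1}$$

Such an orientation with loads $d$ gives an $\varepsilon$-optimal flow. Indeed, by (1) there are node potentials under which every move has reduced cost at least $-\varepsilon|c_e|$. Changing each $c(a)$ by at most $\varepsilon|c(a)|$ then restores complementary slackness.

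Our basic operation is a *routing step*. Its data are the following.

* A set of *movable* nodes, and some units of excess located at them.
* A set of *participating* edges with movable holders. Each has a list of *options* with nonnegative integral lengths. The list contains the holder, with length $0$. It may also contain the other end and a *buffer* belonging to the edge.
* *Outlets* at movable nodes, each with a capacity and a nonnegative integral length.

A unit makes a *journey* by moving participating edges, and no edge is moved twice. The journey ends when the unit enters an outlet, or when it moves an edge to its buffer or to a node that is not movable. An edge in its buffer is a unit of arc excess.

**Lemma 1.** *Suppose that all the units can make their journeys simultaneously. Then one minimum cost flow computation and one shortest path computation give journeys that repeat no node, and integers $y(v)\ge0$, such that the following hold. Here $y=0$ at buffers and at nodes that are not movable.*

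(a) *Every participating edge ends at an option $o$ that minimizes $\mathrm{length}(o)+y(o)$.*

(b) *An outlet of length $l$ at $v$ is full if $y(v)>l$ and empty if $y(v)<l$.*

*If each unit has a private outlet of capacity $1$ and length $L$ at its starting node, then we can ensure $y\le L$, and omit all options and outlets longer than $L$ from the computation.*

**Proof.** Merge the buffers, the nodes that are not movable, and the far ends of the outlets into a sink. Give each participating edge a new node, with a unit arc of length $0$ from the holder and a unit arc to each other option. Send the units to the sink at minimum cost. To make the flow acyclic, compute it after multiplying every length by a number larger than the number of nodes and adding $1$. It is then also optimal for the original lengths.

The dual problem is to maximize, subject to $y(\text{sink})=0$,

$$\sum_{\text{units}}y(\text{starting node})-\sum_{\text{arcs }(v,w)}\mathrm{capacity}(v,w)\,\bigl(y(v)-y(w)-\mathrm{length}(v,w)\bigr)^+ .$$

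Shortest paths in the residual graph give an integral optimum. Replacing $y$ by $\max\{y,0\}$ does not decrease the objective. Statements (a) and (b) follow from complementary slackness.

A unit and its private outlet together contribute $\min\{y,L\}$. So in that case $y$ may also be replaced by $\min\{y,L\}$. Then (a) and (b) remain true when the omitted options and outlets are restored. □

## 3. The pricing procedure

Given node prices $\pi$, let $P_e$ be the larger of the absolute prices of the two ends of $e$. An end $v$ of $e=\{v,w\}$ is *$\eta$-admissible* if

$$c_e(v)+\pi(v)\le c_e(w)+\pi(w)+\eta P_e .\tag{2}$$

The procedure of this section receives an orientation of $B$ edges, not all of cost zero, with loads $d$. It also receives an integer $t\ge1$ and a number $0<\eta\le1$. In $O(t)$ rounds it finds prices under which $\eta$-admissible holders can nearly meet the loads $d$.

Let $T=Kt$, where $K$ is an absolute constant fixed in Lemma 4. Let $R$ be the least power of two with $R\ge 80Tn/\eta$. The *level* of a number $x$ is $\ell(x)=\lfloor\log_R|x|\rfloor$, with $\ell(0)=-\infty$. For an edge of nonzero cost put

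$$\ell(e)=\ell(|c_e|),\qquad \Lambda_e=R^{\ell(e)+2}.$$

Let $k(v)$ be the degree of $v$, so that $\sum_v k(v)=2B$. Replace each edge by $t$ copies. From here through Lemma 4, "edge" means a copy. Node $v$ receives $2k(v)$ *slots*, which absorb excess at price $0$. If $\sigma(v)$ of them are in use, the *excess* of $v$ is

$$\mathrm{ex}(v)=\mathrm{load}(v)-t\,d(v)+k(v)-\sigma(v).\tag{3}$$

As the prices rise, an edge of nonzero cost passes through the states *early*, *awake* and *late*, possibly skipping the second. An edge of cost zero is always late. Only awake edges take their costs into account. The *values* of the options of an edge are as follows.

| state | value of an end $v$ | value of the buffer |
|---|---|---|
| early | $\pi(v)$ | $-\Lambda_e$ |
| awake | $\pi(v)+c_e(v)$ | $2\Lambda_e$ |
| late | $\pi(v)$ | no buffer |

The *violation* of an edge is the value of its holder minus the least value of its options. Between steps all buffers are empty, and the following invariants hold.

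**(I1)** $\mathrm{ex}(v)\ge0$. Also $\sigma(v)=0$ if $\pi(v)<0$, and $\sigma(v)=2k(v)$ if $\pi(v)>0$.

**(I2)** Early and late edges have violation $0$. An awake edge has violation at most $sR^{\ell(e)-1}$, where $s$ is $20$ times the number of rounds begun.

**(I3)** Both ends of an awake edge have price at least $-\Lambda_e$. Both ends of a late edge of nonzero cost have price at least $\Lambda_e$.

During the first $T$ rounds $s\le\eta R/4$. Hence

$$|\pi(v)|\le3\Lambda_e\quad\text{if $v$ holds an awake edge $e$.}\tag{4}$$

After each step, every edge in a buffer is *released*. It becomes late if both of its ends have price at least $\Lambda_e$, and awake otherwise. It is then given to an end of least value, whose excess grows by one. A released edge has violation $0$, because if it is awake then one of its ends has value below $\Lambda_e+|c_e|\le2\Lambda_e$.

There are two kinds of steps. The first moves all excess into slots and buffers.

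*The lift.* All nodes are movable, all excess is routed, and all edges participate. The unused slots of a node form an outlet of value $0$. Early and late edges have the options in the table. For an awake edge $e$ with holder $v$ and other end $w$, let

$$\beta_e=\max\bigl\{\pi(v),\ \min\{\pi(w)+c_e(w),\,2\Lambda_e\}-c_e(v)\bigr\},$$

and raise $\beta_e$ to $R^{\ell(e)-1}$ if $|\beta_e|<R^{\ell(e)-1}$. During the lift, this edge has only two options: its holder, with value $\pi(v)$, and its buffer, with value $\beta_e$.

Sort the distinct numbers among the prices, the buffer values and $0$, and give them consecutive integral ranks. The length of an option or outlet is the rank of its value minus the rank of the price of the node that it leaves. Apply Lemma 1, and raise each $\pi(v)$ by $y(v)$ ranks, stopping at the largest rank. All lengths in this step are polynomially bounded.

Let $X$ be the set of edges that enter their buffers in the lift, and let $x_e$ be the node to which $e\in X$ is released. The total excess after the release is $|X|$. The second kind of step pushes these units toward prices of smaller absolute value.

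*The local step at level $i$.* Put $g=R^{i-6}$ and $L=2R^{i+3}$. The movable nodes are those whose prices lie in one of the intervals

$$[-R^{i+6},-R^{i-2}],\qquad [R^{i-2},R^{i+6}].$$

First round their prices up to multiples of $g$. Then form the following routing step.

* For each $e\in X$ of level $i$ that was released awake, route one unit from $x_e$, provided that $R^{i-2}\le|\pi(x_e)|<R^{i+3}$. This unit has a private outlet of length $L$.
* Each movable node has an outlet whose capacity exceeds the number of units. Its length is the distance from the node's price to the upper end of its interval.
* Every edge with a movable holder participates, except for awake edges of level at least $i+5$. It has the options in the table. The length of an option is its value minus that of the holder, replaced by $0$ if negative, and rounded up to a multiple of $g$.

Apply Lemma 1 in units of $g$, and add $y$ to the prices. A unit that enters an outlet remains as excess at that node. The lengths used in the computation are at most $L/g=2R^9$.

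```
procedure Prices
begin
    replace each edge by t copies;
    make the edges of nonzero cost early and the others late;
    set π(v) ← −max Λ_e and σ(v) ← 0 for every node v;
    repeat                                              {one round}
        perform the lift and release the set X of buffered edges;
        if |X| ≤ B then return π;
        for j = 0, ..., 8 do
            for all levels i ≡ j (mod 9) of edges in X, in parallel do
                perform the local step at level i
                and release the buffered edges;
end.
```

The invariants hold initially, with $\mathrm{ex}(v)=k(v)$.

**Lemma 2.** *All the excess can be routed in the lift. The lift preserves (I1) and (I3), keeps the violation of early and late edges at $0$, and increases that of an awake edge by at most $2R^{\ell(e)-1}$.*

**Proof.** Compare the current orientation with the initial one, which has loads $td$. Their difference decomposes into cycles and paths of moves. The paths lead from nodes with load above $td$ to nodes with load below $td$. By (3), a node $v$ of the first kind starts $\mathrm{ex}(v)+\sigma(v)-k(v)$ paths. Keep $\mathrm{ex}(v)$ of them, or all of them if there are fewer.

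Send one unit along each kept path. A node that still has excess now has load at most $td$, so its excess fits into its unused slots. This remains true if each path is cut at its first awake edge and that edge is put in its buffer. Thus Lemma 1 applies.

In the lift, (a) and (b) are statements about the order of the new prices and the values. They survive both the truncation at the largest rank and the passage from ranks back to numbers. So (b) gives (I1), and (a) gives violation $0$ for early and late edges. By (a), an early edge enters its buffer only if both of its ends have price at least $-\Lambda_e$. Since prices never fall, (I3) follows.

If an awake edge stays with its holder, the new price of the holder is at most $\beta_e$. The values of its other options do not fall. The bound on its violation now follows from the definition of $\beta_e$. □

**Lemma 3.** *A local step at level $i$ preserves (I1) and (I3) and keeps the violation of early and late edges at $0$. It increases the violation of an awake edge only if the holder is movable, and then by at most $R^{\ell(e)-1}$. Moreover:*

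(i) *A participating awake edge has level in $[i-4,i+4]$, and an edge that enters its buffer has level at least $i-4$.*

(ii) *An edge that enters its buffer changes its state.*

(iii) *Every journey ends in a buffer, in a private outlet, or at a node whose new price has absolute value at most $R^{i-2}$.*

**Proof.** The large outlets are never full. By (b), each movable price therefore stays in its interval. No price changes sign, so (I1) holds.

Consider an early or late edge with a movable holder. The rounding preserves the order of the prices and does not carry a price past any $-\Lambda_e$. An option whose value lies in the holder's interval has an exact length, since that value is a multiple of $g$. An option whose value lies above the interval has length greater than $y(\text{holder})$. It is not chosen, and its value remains larger than that of the new holder. Thus the violation stays $0$. If the buffer is chosen, then $\Lambda_e\ge R^{i-2}$ and both ends have price at least $-\Lambda_e$. The edge then ceases to be early, and (I3) holds for it.

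Now consider an awake edge with a movable holder. By (4) its level is at least $i-4$. This completes the proof of (i). If the edge does not participate, its holder rises by at most $L+g\le R^{i+4}\le R^{\ell(e)-1}$.

Suppose that it participates, and let $\nu$ be its violation after the rounding. Each length exceeds the corresponding difference of values by an amount in $[0,\nu+g]$. By (a), the new value of the chosen option is within $\nu+g$ of the least new value. Including the rounding, the violation grows by at most $2g\le R^{\ell(e)-1}$. If the buffer is chosen, both ends have price at least $2\Lambda_e-|c_e|-\nu-g\ge\Lambda_e$, so the edge becomes late. This completes the proof of (ii).

For (iii), consider the prices just after the rounding. A move on a journey has length at most $L$, and a participating awake edge has $|c_e|<R^{i+5}$. Together with (I2), this shows that consecutive prices on a journey differ by at most $2R^{i+5}$. Every node of the journey therefore has absolute price at most

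$$R^{i+3}+2nR^{i+5}<R^{i+6}-L .$$

So a journey cannot reach a node of absolute price above $R^{i+6}$, and it cannot use the large outlet of a node of positive price. If it uses the large outlet of a node of negative price, that price becomes $-R^{i-2}$ by (b). □

The local steps of one residue class can be performed simultaneously, with the same result as in decreasing order of level. To see this, let $i'\le i-9$. The two steps have disjoint sets of movable nodes. Any edge that step $i$ gives to a node movable in step $i'$ is awake and has level at least $i-4\ge i'+5$, so it does not participate in step $i'$. An option in step $i'$ whose value is changed by step $i$ is a node of absolute price at least $R^{i'+7}$. This price is positive by (I2), so the option is omitted as too long both before and after the change. Thus step $i$ does not alter the computation of step $i'$.

Within one class, then, an edge participates in at most one step and has a movable holder in at most two. In one round its violation grows by at most $(2+2\cdot9)R^{\ell(e)-1}$. This proves (I2).

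**Lemma 4.** *If the absolute constant $K$ is large enough, the procedure stops within $T=Kt$ rounds.*

**Proof.** The *marks* of an edge $e$ of nonzero cost are the numbers $\pm R^j$ with $|j-\ell(e)|\le10$. Call $e$ *disturbed* in a round if its state changes, or if the price of one of its ends rises in that round from $p$ to $p'>p$ and $[p,p']$ contains a mark of $e$. Prices never fall, so each edge is disturbed in $O(1)$ rounds.

Let $\phi_e(x)$ be $\ell(x)-\ell(e)$ truncated to $[-10,10]$. This function is constant on any interval without a mark of $e$. Define

$$\Phi=\sum_{e\text{ awake}}\phi_e\bigl(\pi(\text{holder of }e)\bigr).$$

Then $|\Phi|\le10tB$. We show that a complete round with $D$ disturbed edges changes $\Phi$ by at most

$$-|X|+O(D).\tag{5}$$

View each step as first raising the prices and then moving the edges. Price increases and changes of state affect only the terms of disturbed edges, and contribute $O(D)$.

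Every other change is the move of an edge $e\in X$ in the lift, or a move on the journey of the unit of some $e\in X$ in a local step. Charge both kinds to $e$. Let $D_e$ count the disturbed edges among $e$ itself, the edges moved on its journey, and the edge whose private outlet ends that journey, if there is one. An edge is moved on at most nine local journeys in a round, so $\sum_{e\in X}D_e=O(D)$. It therefore suffices to show that the charge to $e$ is at most $-1$ if $D_e=0$, and is at most $O(D_e)$ otherwise.

Let $i=\ell(e)$, and suppose first that the unit of $e$ makes a journey, from $x_e$ to a last node $z$. Let $\pi$ and $\pi'$ be the prices after the rounding and at the end of this local step. Put

$$h(v)=\max\{\ell(\pi'(v)),\,i-2\}.$$

On the journey, $h$ takes values in $[i-2,i+6]$. By Lemma 3(i), truncation does not affect these levels for any participating awake edge. Hence moving an awake edge from $v$ to $w$ changes $\Phi$ by at most $h(w)-h(v)$.

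Moves of early and late edges do not change $\Phi$. Consider a maximal run of such moves, from $v$ to $w$. By (I2), $\pi$ is nondecreasing along the run and $\pi'$ is nonincreasing. Therefore

$$\pi(v)\le\pi(w)\le\pi'(w)\le\pi'(v).$$

The node $v$ is an end of the preceding awake edge of the journey, or of $e$ if there is none. The marks of that edge include all $\pm R^j$ with $i-2\le j\le i+6$. Unless that edge is disturbed, it follows that $h(w)=h(v)$. In any case $|h(w)-h(v)|\le8$. Summing along the journey, its moves change $\Phi$ by at most

$$h(z)-h(x_e)+O(D_e),\tag{6}$$

where the last term is absent if $D_e=0$. The move of $e$ in the lift contributes at most $20$. This settles the case $D_e>0$, with or without a journey.

Now let $D_e=0$. Then $e$ is awake throughout the round. It entered its buffer in the lift, so $\beta_e$ lies between the old and new prices of its former holder. As $|\beta_e|\ge R^{i-1}$ and $e$ is undisturbed, its term in $\Phi$ was at least $-1$ before the move.

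If the unit makes a journey, the term of $e$ after this move is at most $h(x_e)-i$, again because $e$ is undisturbed. The journey does not end in a buffer, by Lemma 3(ii). Nor does it end in a private outlet. Such an outlet is used only if its node rises by $L$, which carries the price past the mark $R^{i+3}$ of the outlet's edge. So $h(z)=i-2$ by Lemma 3(iii). By (6), the charge to $e$ is at most

$$\bigl(h(x_e)-i+1\bigr)+\bigl(i-2-h(x_e)\bigr)=-1 .$$

Suppose finally that the unit makes no journey. By (4), $|\pi(x_e)|<R^{i+3}$ after the lift, and this persists since $e$ is undisturbed. Thus $|\pi(x_e)|<R^{i-2}$. The term of $e$ fell from at least $-1$ to at most $-2$, and the charge is again at most $-1$. This proves (5).

Sum (5) over $T$ complete rounds. There are $O(tB)$ disturbances in all, and $|\Phi|\le10tB$. So the sizes of the sets $X$ add up to at most $K_0tB$, where $K_0$ is an absolute constant that does not depend on $K$. In a complete round $|X|>B$. Hence $K=K_0+1$ suffices. □

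We now return to the original $B$ edges.

**Lemma 5.** *Let $\pi$ be the prices returned by the procedure.*

(i) *There is an orientation with $\eta$-admissible holders and $\sum_v|\mathrm{load}(v)-d(v)|\le3B/t$. It can be found in $\tilde O(1)$ time.*

(ii) *At most $3B/4$ edges have two ends of positive price, and at most $3B/4$ have two ends of negative price.*

**Proof.** We first check that the holder of every copy satisfies (2). For a copy of cost zero this is (I2). Any other early or late copy has $P_e\ge\Lambda_e\ge R|c_e|$, and its holder has the smaller price, so (2) holds. For an awake copy, the holder's value exceeds that of the other end by at most $\eta|c_e|/4$. If it exceeds it at all, then $|c_e|\le2P_e+\eta|c_e|/4$. So $|c_e|\le4P_e$, and (2) follows.

By (3), the loads of the copies differ from $td$ by at most $\sum_v(k(v)+\mathrm{ex}(v))\le3B$ in total. Dividing by $t$ gives a fractional orientation with admissible holders and total deviation at most $3B/t$. Minimizing this deviation is a minimum cost flow problem with integral data and costs $0$ and $1$. An integral optimum proves (i).

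Summing (3) over all nodes gives $\sum_v\sigma(v)=2B-|X|$, which lies in $[B,2B]$. Let $k^+$ and $k^-$ be the total degrees of the nodes of positive and of negative price. By (I1), $2k^+\le2B$ and $B\le2(2B-k^-)$. Hence both $k^+$ and $k^-$ are at most $3B/2$, which proves (ii). □

## 4. The algorithm

Condition (2) says little about an edge whose cost is small compared with the prices of its ends. We treat these edges recursively. Let $F^+$ be the set of edges with $|c_e|\le P_e/(4n)$ and two ends of positive price. Define $F^-$ in the same way for negative prices. The two sets share no node, and each contains at most three quarters of the edges.

The algorithm receives an orientation and returns an $\varepsilon$-optimal orientation with the same loads. It is first called with a feasible orientation. The numbers $n$ and $t=\lceil\sqrt{B/\lambda}\,\rceil$ are those of the original problem in all calls.

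```
Algorithm Solve(orientation with loads d, ε)
begin
    if no edge has nonzero cost then return the given orientation;
    set δ ← ε/(20n³);
    call Prices with η = δ, and let z be the orientation of Lemma 5(i);
    in parallel, call Solve with accuracy δ on the restrictions
        of z to F⁺ and to F⁻;
    let z′ be z with these two restrictions replaced by the results;
    for each edge e, add ε|c_e| to its cost at the end
        that does not hold it in z′;
    while some node has load above d do
        move one unit along a shortest path, for the modified costs,
        from that node to a node with load below d;
    return the resulting orientation;
end.
```

The modified costs are used only in the final loop of the call that defines them.

**Lemma 6.** *If the two recursive calls return $\delta$-optimal orientations, then $z'$ is $\varepsilon$-optimal.*

**Proof.** The *reduced cost* of moving $e$ from $v$ to $w$ is $c_e(w)-c_e(v)+\pi(w)-\pi(v)$. In $z$ every move has reduced cost at least $-\delta P_e$. We first show that in $z'$ every move has reduced cost at least $-\gamma P_e$, where $\gamma=\delta/2+2n\delta$.

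Only the edges on which $z$ and $z'$ differ need attention. The two orientations have equal loads, so these edges split into simple cycles of moves of $z$, each within $F^+$ or $F^-$. Let $C$ be such a cycle, and let $P$ be the largest absolute price on it. The reverse of $C$ consists of moves of $z'$, so

$$c(C)\le\delta\sum_{e\in C}|c_e|\le\delta P/4 .$$

The reduced costs on $C$ add up to $c(C)$, and each is at least $-\delta P$. So each is at most $(\delta/4+n\delta)P$. Along a move of $C$ the price falls by at most $(\delta+1/(4n))P$. Therefore all prices on $C$ are within $P/2$ of one another, and $P\le2P_e$ for every $e\in C$. The reversed moves thus have reduced cost at least $-\gamma P_e$, as claimed.

Now let $C$ be any simple cycle of moves of $z'$. Let $P$ be the largest absolute price on it, and let $S=\sum_{e\in C}|c_e|$. We have $c(C)\ge-n\gamma P$. There are two cases.

(i) $S\ge P/(8n)$. Then $c(C)\ge-8n^2\gamma S\ge-20n^3\delta S=-\varepsilon S$.

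(ii) $S<P/(8n)$. Then any two prices on $C$ differ by at most $S+n\gamma P\le P/2$. So they have the same sign, and their absolute values are at least $P/2$. Every edge of $C$ satisfies $|c_e|<P/(8n)\le P_e/(4n)$. Hence $C$ lies in $F^+$ or in $F^-$, and $c(C)\ge-\delta S$.

In both cases (1) holds. □

By Lemma 6, $z'$ has no negative cycle for the modified costs. Augmentation along a shortest path preserves this property [1, Section 9.7]. The required paths exist because the loads $d$ are attainable. The returned orientation therefore has loads $d$ and satisfies (1) for the unmodified costs. Correctness follows by induction.

By Lemma 5(ii), the recursion has depth $O(\log B)$, and calls at the same depth run in parallel. In every call $\log R=O(\lambda+\log^2(nB))$. All prices are multiples of $R^{-6}$ and are at most $R^6\max_e|c_e|$ in absolute value, so all numbers have polynomial length.

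By Lemma 4, a call performs $O(t)$ rounds. Each round consists of ten batches of routing steps with $O(\log R)$-bit lengths, and takes $\tilde O(\lambda)$ time. By Lemma 5(i), the final loop performs $O(B/t)$ augmentations. The total time is $\tilde O(t\lambda+B/t)$. We have proved the following.

**Theorem 1.** *Consider a feasible minimum cost network flow problem with integral supplies, finite integral capacities of sum $B$, and integral costs of arbitrary length. For $0<\varepsilon\le1$, an integral $\varepsilon$-optimal flow can be found with high probability in $\tilde O(\sqrt{B\log(2/\varepsilon)})$ parallel time, on a number of processors polynomial in $B$ and the input length.*

A *lexicographic objective* lists the arcs as $a_1,\dots,a_m$, and asks to minimize or maximize $x(a_1)$, then $x(a_2)$, and so on.

**Corollary 1.** *For supplies and capacities as in Theorem 1, a flow that is exactly optimal for a lexicographic objective can be found in $\tilde O(\sqrt B)$ randomized parallel time. In particular, the lexicographically first perfect matching of a bipartite graph with $m$ edges can be found in $\tilde O(\sqrt m)$ randomized time on polynomially many processors.*

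**Proof.** Take $c(a_j)=\pm3^{m-j}$ and $\varepsilon=1/3$. If the flow found is not lexicographically optimal, some simple residual cycle improves the first of its arcs in the list. Let that arc contribute $-3^k$ to the cost of the cycle. The absolute costs of the other arcs add up to some $S<3^k/2$. The cycle costs at most $-3^k+S<-(3^k+S)/3$, which contradicts $\varepsilon$-optimality. □

The next corollary uses the isolation argument of [16], in the form given for flows in [7].

**Corollary 2.** *Suppose that the costs are independent random variables, that $|c(a)|\le r(a)$, and that $c(a)$ has density at most $\rho/r(a)$. The scales $r(a)>0$ are arbitrary. With probability at least $1-4nB\rho\varepsilon$, every integral $\varepsilon$-optimal flow is optimal.*

**Proof.** Fix all costs but $c(a)$. The optimal value is a concave piecewise linear function of $c(a)$ with integral slopes in $[0,u(a)]$. So it has at most $u(a)$ breakpoints. With the stated probability, no $c(a)$ is within $2n\varepsilon r(a)$ of a breakpoint. In that event, let $x^*$ be an integral optimal flow. Every feasible integral flow that differs from $x^*$ on $a$ costs at least $2n\varepsilon r(a)$ more.

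Suppose that $x\ne x^*$ is integral and $\varepsilon$-optimal. Let $C$ be a simple cycle in a conformal decomposition of $x-x^*$, and let $a$ be an arc of $C$ with the largest $r(a)$. Then $c(C)\ge2n\varepsilon r(a)$. But the reverse of $C$ is residual for $x$, so $c(C)\le n\varepsilon r(a)$. This is a contradiction. □

Some restriction on the capacities appears to be necessary. Maximum flow with binary capacities simulates a Boolean circuit in a network of linear size [12]. A bound sublinear in $m$ for all capacities would therefore speed up the evaluation of every circuit.

Theorem 1 falls short of exact optimization when cancellations among costs decide the optimum. This happens, for example, in lexicographic objectives that give several arcs the same priority. The algorithm may settle such a tie before it examines the smaller costs that should decide it. Whether the assignment problem on sparse graphs can be solved exactly for all costs in polynomially sublinear parallel time remains open.
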